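# REORDERING THE DATA IN NEWTON'S RECURSIVE ESTIMATE FOR NORMAL LOCATION MIXTURES

Claude

*Autonomous unpublished manuscript*

Newton's recursive estimate of a mixing distribution changes when the data are reordered, and the usual remedy is to average over permutations. We ask what individual orderings can achieve. The model is a normal location mixture with known variance and an arbitrary mixing distribution on a known bounded interval, and the initial guess has a density component bounded away from zero. With weights $1/(i+1)$, the $n!$ estimates almost surely become weakly dense in the set of all mixing distributions, and sorting the data by value or by magnitude drives the estimate to a point mass. With weights $(i+1)^{-\gamma}$, $0<\gamma<1$, one pass through the order statistics in a fixed golden-ratio pattern estimates the mixture density with Kullback–Leibler error at most $n^{-\min(2\gamma,1-\gamma)+o(1)}$. With weights alternating between $2n^{-1/2}$ and $n^{-1/2}$, an ordering guided by a pilot density estimate reduces the error to $O(n^{-1+\varepsilon})$, for any prescribed $\varepsilon>0$. Both rates rest on a deterministic inequality that bounds the error by the discrepancy of the input sequence.

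**1. Introduction.** Let $X_1,\dots,X_n$ be independent draws from the mixture density $p=p_F$, where

$$p_G(x)=\int_\Theta p(x|\theta)\,G(d\theta).$$

Newton [16] estimates the mixing distribution $F$ in a single pass through the data.

RECURSIVE ALGORITHM. Choose a distribution $F_0$ and weights $w_i\in(0,1)$, and list the observations in some order as $x_1,\dots,x_n$. Writing $p_i=p_{F_i}$, set

$$F_i(d\theta)=\{1-w_i+w_i\ell_i(\theta)\}F_{i-1}(d\theta),\qquad \ell_i(\theta)=\frac{p(x_i|\theta)}{p_{i-1}(x_i)}.\tag{1}$$

Each permutation $s\in S_n$ gives its own estimate $F_{n,s}$, with mixture density $p_{n,s}$. Tokdar, Martin and Ghosh [18] proved almost sure consistency for the order of arrival, and consistency in probability for the average $\bar F_n$ of the $n!$ estimates. They also met two orderings that depend on the data. One, by increasing magnitude, had been used in multiple testing [2], and they cite it as a choice motivated by sparseness. The other arose when counts were stored in increasing order, and it produced a spurious peak in their simulations.

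Later theory has dealt with the order of arrival or a random order. Martin and Tokdar [13] treat general kernels and misspecified models. For $w_i=(i+1)^{-\gamma}$ with $2/3<\gamma<1$, they bound the Kullback–Leibler (KL) error of $p_n$ by $o(n^{-(1-\gamma)})$. This approaches $n^{-1/3}$, and is the best published rate we know for arbitrary $F$; see the survey [12]. Dixit and Martin weakened the conditions for consistency [4] and used the spread over random permutations to measure uncertainty [3]. The recent Poisson analysis of Favaro and Fortini [5] also requires $\gamma>2/3$. For normal mixtures, likelihood and Bayes methods attain $n^{-1}$ up to logarithms [6].

In this paper we look at the set $\{F_{n,s}:s\in S_n\}$ itself, and ask how bad and how good its members can be. We work with normal location mixtures on a bounded interval.

Section 2 uses the weights $1/(i+1)$ from the simulations in [18]. Both kinds of sorting are then inconsistent unless $F$ is one particular point mass. Indeed, as in Riemann's rearrangement theorem, every mixing distribution is the limit of the estimate under a suitable ordering. Section 3 gives a deterministic error bound in terms of how evenly the input is spread. Section 4 applies it to two orderings, each of which makes the estimate a function of the order statistics without averaging. The first is a fixed pattern of ranks, and has KL error at most $n^{-2/3+o(1)}$ when $w_i=(i+1)^{-1/3}$. The second uses alternating weights and a pilot estimate, and comes arbitrarily close to the exponent of the parametric rate. Section 5 lists what remains open.

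Several ideas are borrowed. Low-discrepancy inputs were used in stochastic approximation by Lapeyre, Pagès and Sab [8], and Lu and coauthors [10, 11] showed that well-balanced orderings accelerate stochastic gradient descent. Those bounds do not directly apply to (1), whose parameter is a measure and whose target may be singular with respect to every iterate. We use the KL potential of [18], Hermite moment comparison as in [19], and the last-iterate argument of Shamir and Zhang [17]. Favoring the worst-fitted observations goes back to the relaxation method [15].

**2. Sorted and rearranged data.** Let $\varphi$ be the standard normal density. Except in Proposition 3, we assume:

N1. $p(x|\theta)=\varphi(x-\theta)$ and $\Theta=[-b,b]$.

N2. $F_0$ dominates $c_0$ times Lebesgue measure on $\Theta$, for some $c_0>0$.

Any known variance and bounded interval can be brought to the form N1 by an affine map. Condition N2 allows $F_0$ to have atoms. Nothing is assumed about $F$ beyond $F(\Theta)=1$.

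Write $K$ for the KL divergence, $K^*(G)=K(p,p_G)$ and $L=\log n$. The letters $C$ and $c$ denote positive constants that may change from line to line. For any two distributions on $\Theta$,

$$p_G(x)/p_{G'}(x)\le e^{2b|x|+b^2/2},\qquad K(p_G,p_{G'})\le 2b^2.\tag{2}$$

Let $P$ and $P_n$ be the true and empirical distribution functions of the data, and put

$$\Omega_n=\Big\{\max_{i\le n}|X_i|\le3\sqrt L,\ \ \sup_y|P_n(y)-P(y)|\le\sqrt{L/n}\Big\}.$$

The normal tail bound and the Dvoretzky–Kiefer–Wolfowitz inequality [14] give $\Pr(\Omega_n^c)\le3n^{-2}$ for large $n$, uniformly in $F$. Almost surely, then, $\Omega_n$ holds for all large $n$.

In this section $w_i=1/(i+1)$, so that step $i$ multiplies the estimate by $\{i+\ell_i(\theta)\}/(i+1)$. For each $\varepsilon>0$, (2) and the strong law give, almost surely and uniformly over orderings,

$$\prod_{\varepsilon n<i\le n}\Big(1+\frac{\sup_\theta\ell_i(\theta)}{i}\Big)\le\exp\Big(\frac1{\varepsilon n}\sum_{i=1}^ne^{2b|X_i|+b^2/2}\Big)=O(1).\tag{3}$$

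Thus the last $(1-\varepsilon)n$ observations can change the odds of one set against another by only a bounded factor.

THEOREM 1. *Assume* N1–N2 *and* $w_i=1/(i+1)$. *The following hold almost surely, whatever $F$ is.*

(a) *If the data are sorted by increasing value, then $F_n\to\delta_{-b}$ weakly.*

(b) *If they are sorted by increasing magnitude, then $F_n\to\delta_0$ weakly. If also $F_0\{0\}>0$, then $F_n\{0\}\to1$.*

PROOF. Let $\ell_i(A)$ be the average of $\ell_i$ over a set $A$ under $F_{i-1}$. Step $i$ multiplies the odds of $A$ against $B$ by $\{i+\ell_i(A)\}/\{i+\ell_i(B)\}$. Suppose that for some $\kappa<1$ and $c,\varepsilon>0$,

$$\ell_i(B)\ge c\quad\text{and}\quad\ell_i(A)\le\kappa\,\ell_i(B)\qquad\text{for all }i\le\varepsilon n.\tag{4}$$

Each of the first $\varepsilon n$ factors is then at most $(i+\kappa c)/(i+c)$. By (3), the final odds are $O(n^{-(1-\kappa)c})$.

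For (a), take $B=[-b,-b+\delta]$ and $A=[-b+2\delta,b]$. The sample eventually has at least a fixed positive fraction of its points below $-b$. For such a point, $\ell_i$ is decreasing on $\Theta$, so (4) holds with $c=1$ and $\kappa=e^{-\delta^2/2}$. For (b), take $B=[-\delta,\delta]$ and $A=\{|\theta|\ge3\delta\}$, and use the points with $|x_i|\le\delta/2$. Then (4) holds with $\kappa=e^{-2\delta^2}$ and $c$ supplied by (2). Since $\delta$ is arbitrary, both weak limits follow.

For the last claim, put $R_n(\theta)=\prod_i\{i+\ell_i(\theta)\}/\{i+\ell_i(0)\}$. The same argument, using the points with $|x_i|\le|\theta|/4$, gives $R_n(\theta)\to0$ for every $\theta\ne0$.

Since $\ell_i(\theta)\le e^{x_i^2/2}\ell_i(0)$, a factor with $|x_i|\le1$ is at most $1+Cx_i^2/i$. On $\Omega_n$ these points satisfy $|x_i|\le C(i/n+\sqrt{L/n})$, so their factors have a bounded product. The other factors are covered by (3). Hence $R_n$ is bounded uniformly in $n$ and $\theta$, and dominated convergence gives

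$$\frac{1-F_n\{0\}}{F_n\{0\}}=\frac1{F_0\{0\}}\int_{\theta\ne0}R_n\,dF_0\to0.\qquad\square$$

In a testing problem, part (b) says that the estimated proportion of nulls tends to one regardless of the true proportion.

To reach an arbitrary limit we need three facts. The first is that a step of (1) can be undone without changing the support. Given $G$, $x$ and $w$, the integral of $\{1-w+w\varphi(x-\theta)/u\}^{-1}$ against $G$ increases continuously from $0$ to $1/(1-w)$ as $u$ ranges over $(0,\infty)$. Choose $u$ to make it equal to one, and let $G^-$ have this integrand as its density with respect to $G$. Integrating the identity

$$G(d\theta)=\{1-w+w\varphi(x-\theta)/u\}G^-(d\theta)$$

gives $u=p_{G^-}(x)$. The step therefore sends $G^-$ to $G$.

The second fact is a Lipschitz bound. Metrize weak convergence by

$$d(G,G')=\sup\Big\{\Big|\int g\,d(G-G')\Big|:|g|\le1,\ \mathrm{Lip}(g)\le1\Big\}.$$

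If $\bar g$ and $\bar g'$ are the posterior means of $g$ given $x$ under $G$ and $G'$, then

$$\bar g-\bar g'=\int(g-\bar g')\frac{\varphi(x-\theta)}{p_G(x)}\,d(G-G').$$

By (2), a step of (1) has Lipschitz constant at most $1+we^{C(1+|x|)}$.

The third fact is that observations from a bounded window can steer the recursion to a rich family of limits. Let $U$ be uniform on $\Theta$, and let $Q_R$ maximize $\int_{-R}^Rp_U\log p_G$ over $G$. By dominated convergence, any weak limit $Q$ of $Q_R$ as $R\to\infty$ has $K(p_U,p_Q)=0$, and so equals $U$. Given $\varepsilon>0$, we may therefore fix $R$ so that the support $Z$ of $Q_R$ is $\varepsilon$-dense in $\Theta$. Put

$$\psi=\frac{p_U\,1_{[-R,R]}}{p_{Q_R}\int_{-R}^Rp_U}.$$

Differentiating toward point masses, as in [9], shows that $\int\psi(x)\varphi(x-\theta)\,dx\le1$ on $\Theta$, with equality on $Z$.

For any distribution $Q$ on $Z$, it follows that $q=\psi p_Q$ is a probability density. By (2), $q\le C_\psi p$ for a constant $C_\psi\ge1$ that does not depend on $Q$. Moreover,

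$$\int q\log(p_G/p_Q)\le\int\psi p_G-1\le0.$$

Equality throughout forces $p_G=p_Q$ on $[-R,R]$, and hence $G=Q$ by analyticity and identifiability. So $Q$ is the unique minimizer of $K(q,p_G)$.

We now use the following case of the theorem of Martin and Tokdar [13]; see also [12, Theorem 1]. Under N1–N2 with the present weights, if the inputs are i.i.d. from a bounded density $q$ of compact support, then $K(q,p_i)\to\inf_GK(q,p_G)$ almost surely. Since $K(q,p_G)$ is weakly continuous in $G$, inputs from $q=\psi p_Q$ give $F_i\to Q$.

THEOREM 2. *Assume* N1–N2 *and* $w_i=1/(i+1)$. *Then, almost surely,*

$$\sup_G\ \min_{s\in S_n}d(F_{n,s},G)\to0,$$

*where the supremum is over all distributions on $\Theta$.*

PROOF. Fix $\varepsilon<1/3$, with $Z$ and $\psi$ as above. Put $m=\lfloor\varepsilon n\rfloor$ and $k=\lfloor\varepsilon n/(2C_\psi)\rfloor$. Our orderings consist of $k$ observations selected from $X_1,\dots,X_m$, then $X_{m+1},\dots,X_n$, and finally the $m-k$ observations left over.

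Let $\mathcal U_n$ be the map applied to $F_k$ by the middle stretch. It does not depend on the selection. By the first fact, it maps the set of distributions on $Z$ onto itself. By the second fact and the strong law, its Lipschitz constant is eventually at most a constant $\Lambda$.

Take a finite $(\varepsilon/\Lambda)$-net of the distributions on $Z$. For each $Q$ in the net, use auxiliary uniform variables to accept $X_i$ with probability $\psi(X_i)p_Q(X_i)/\{C_\psi p(X_i)\}$. The accepted values are i.i.d. from $\psi p_Q$, and eventually at least $k$ of them come from $X_1,\dots,X_m$. Selecting the first $k$ gives $d(F_k,Q)\to0$ almost surely.

Given $G$, choose $G'$ on $Z$ with $d(G,G')\le\varepsilon$, and then a net point $Q$ within $\varepsilon/\Lambda$ of a preimage of $G'$ under $\mathcal U_n$. For large $n$, uniformly in $G$, the selection for $Q$ gives $d(\mathcal U_nF_k,G')\le2\varepsilon$. The final stretch has total weight at most $\varepsilon/(1-\varepsilon)$, so it moves the estimate by at most $3\varepsilon$. The limit superior in the theorem is thus at most $6\varepsilon$. This conclusion involves only the data, so Fubini's theorem removes the auxiliary variables. $\square$

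Such orderings are rare. A standard reverse martingale argument (cf. [1]) shows this, and also upgrades the convergence in probability in [18, Theorem 5] to almost sure convergence.

PROPOSITION 3. *Take any kernel and any fixed sequence of weights for which $\|p_n-p\|_1\to0$ almost surely in the order of arrival. Then, almost surely,*

$$\|p_{\bar F_n}-p\|_1\le\frac1{n!}\sum_{s\in S_n}\|p_{n,s}-p\|_1\to0.$$

PROOF. The inequality is convexity. Let $Y_n=\|p_n-p\|_1\le2$, and let $\mathscr E_n$ be the $\sigma$-algebra of events invariant under permutations of the first $n$ observations. The average equals $\mathbb E(Y_n|\mathscr E_n)$, which for $n\ge m$ is at most $\mathbb E(\sup_{k\ge m}Y_k|\mathscr E_n)$. By reverse martingale convergence and the Hewitt–Savage law, this tends almost surely to $\mathbb E\sup_{k\ge m}Y_k$. Let $m\to\infty$. $\square$

Under the conditions of [18], Theorem 3 of that paper then gives $\bar F_n\to F$ weakly, almost surely.

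**3. A discrepancy bound.** This section is deterministic. We write $A\lesssim B$ if $A\le MB$ for a factor $M=n^{o(1)}$ that depends only on $n$, $b$, $c_0$ and the fixed exponents in use. The same letter $M$ stands for different such factors. All statements are for $n$ beyond a threshold depending only on those constants.

Put

$$\mathcal W=[-3\sqrt L,3\sqrt L],\qquad\rho=\sqrt L/\log L,\qquad J=\lceil2L/\log L\rceil.$$

For $g$ analytic near the disc $|z|\le\rho$, let $\|g\|$ be its maximum modulus on the disc. The functions $\ell_{G,x}(z)=\varphi(x-z)/p_G(x)$ satisfy

$$\|\ell_{G,x}\|+\|\partial_x\ell_{G,x}\|\lesssim1,\qquad x\in\mathcal W,\tag{5}$$

because $\rho\sqrt L+\rho^2=o(L)$. Also $\int_{\mathcal W^c}e^{C(1+|x|)}\varphi(x)\,dx\le n^{-4}$ for any fixed $C$. Together with (2), this bounds the integrals over $\mathcal W^c$ that we discard below.

Let $h(G,G')=\|\sqrt{p_G}-\sqrt{p_{G'}}\|_2$ and $h(G)=h(G,F)$, so that $h(G)^2\le K^*(G)$.

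LEMMA 4. *For such $g$, and any distributions $G,G'$ on $\Theta$,*

$$\Big|\int g\,d(G-G')\Big|\lesssim\|g\|\{h(G,G')+n^{-1}\}.$$

PROOF. Define the Hermite polynomials by $e^{xz-z^2/2}=\sum_jH_j(x)z^j/j!$. If $X\sim N(\theta,1)$ with $\theta\in\Theta$, then $\mathbb EH_j(X)=\theta^j$ and

$$\mathbb EH_j(X)^2=\sum_{k=0}^j\binom jk^2k!\,\theta^{2(j-k)}\le j!\,(1+b^2)^j.\tag{6}$$

By Cauchy–Schwarz, the $j$th moments of $G$ and $G'$ differ by at most $2h(G,G')\{j!(1+b^2)^j\}^{1/2}$. They also differ by at most $2b^j$. The $j$th Taylor coefficient of $g$ has modulus at most $\|g\|\rho^{-j}$. Use the first moment bound for $j\le J$ and the second for $j>J$, and observe that

$$\sum_{j\le J}(C\sqrt J/\rho)^j\le(J+1)(C\sqrt{\log L})^J=n^{o(1)},\qquad\sum_{j>J}(b/\rho)^j=n^{-1+o(1)}.\qquad\square$$

The relative residual $r_G=p/p_G-1$ can be written as $r_G(x)=\int\ell_{G,x}\,d(F-G)$. Lemma 4 and (5) therefore give

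$$\sup_{\mathcal W}(|r_G|+|r_G'|)\lesssim h(G)+n^{-1},\qquad K^*(G)\le\int r_G^2p_G\le\sup_{\mathcal W}r_G^2+n^{-4}.\tag{7}$$

Next define

$$\Gamma_G(z)=\int_{\mathcal W}\ell_{G,x}(z)\,p(x)\,dx.$$

Since $\int\varphi(x-z)\,dx=1$ for complex $z$,

$$\Gamma_G(z)-1=\int_{\mathcal W}\varphi(x-z)\,r_G(x)\,dx-\int_{\mathcal W^c}\varphi(x-z)\,dx.$$

Using $|\varphi(x-z)|\lesssim\varphi(x-\operatorname{Re}z)$ on the disc, we get

$$\|\Gamma_G-1\|\lesssim h(G)+n^{-1}.\tag{8}$$

The inequality $\log y\le y-1$ gives

$$K^*(G)-K^*(G')\le\int\Gamma_G\,d(G'-G)+n^{-4}.\tag{9}$$

For a block $I$ of consecutive indices, define its total weight and its discrepancy by

$$T(I)=\sum_{i\in I}w_i,\qquad D(I)=\max_{k\in I}\ \sup_y\Big|\sum_{i\in I,\,i\le k}w_i\{1(x_i\le y)-P(y)\}\Big|,$$

and put $\delta(I)=D(I)/T(I)+n^{-1}$. Subtracting consecutive partial sums shows that $w_i\le4D(I)$ for $i\in I$.

If the $x_i$ lie in $\mathcal W$ and $u$ is Lipschitz on $\mathcal W$, integration by parts gives Koksma's inequality: for $k\in I$,

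$$\Big|\sum_{i\in I,\,i\le k}w_i\Big\{u(x_i)-\int_{\mathcal W}up\Big\}\Big|\le D(I)\Big(2\sup_{\mathcal W}|u|+\int_{\mathcal W}|u'|\Big).\tag{10}$$

We now follow the recursion across one block $I=\{a+1,\dots,e\}$. Suppose that its inputs lie in $\mathcal W$ and that $T=T(I)\le3n^{-\eta}$ for a fixed $\eta>0$. Abbreviate $h=h(F_a)$ and $\delta=\delta(I)$. By (5), the functions

$$\Psi_k=\sum_{i=a+1}^k\log\{1+w_i(\ell_i-1)\},\qquad k\in I,$$

are analytic on the disc, and $\omega=\max_k\|\Psi_k\|\lesssim T$. In particular, $\omega\le1$.

Since $dF_k=e^{\Psi_k}dF_a$, we have $|\log(p_k/p_a)|\le\omega$ everywhere. Hence $\|\ell_i-\ell_{F_a,x_i}\|\lesssim\omega$. Expand the logarithms to first order, replace $\ell_i$ by $\ell_{F_a,x_i}$, and apply (10). The errors in these three steps are, respectively, $\lesssim\sum w_i^2\le4TD(I)$, $\lesssim T\omega$ and $\lesssim D(I)$. Therefore

$$\Big\|\Psi_k-\Big(\sum_{i=a+1}^kw_i\Big)(\Gamma_{F_a}-1)\Big\|\lesssim T(\delta+\omega).$$

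By (8), $\omega\lesssim T(h+\delta)+T\omega$, and the last term can be absorbed on the left. Thus

$$\omega\lesssim T(h+\delta),\qquad\Psi_e=T(\Gamma_{F_a}-1)+\mathcal E,\qquad\|\mathcal E\|\lesssim T(\delta+Th).\tag{11}$$

Take any $G$ with $K(G,F_a)<\infty$. Because $\int e^{\Psi_e}dF_a=1$,

$$K(G,F_e)-K(G,F_a)=-\int\Psi_e\,d(G-F_a)+\int(e^{\Psi_e}-1-\Psi_e)\,dF_a.$$

The last integral is at most $\omega^2$. In the first, apply (9) to the main part of $\Psi_e$ and Lemma 4 to $\mathcal E$. The right side is then at most

$$-T\{K^*(F_a)-K^*(G)\}+MT\big[(\delta+Th)\{h+h(G)+\delta\}+T(h+\delta)^2\big].$$

Put $\lambda=1/L$. We have $MT=o(\lambda)$ and

$$M\delta\{h+h(G)\}\le\tfrac\lambda2\{h^2+h(G)^2\}+M^2\delta^2/\lambda.$$

Using $h(\cdot)^2\le K^*(\cdot)$ and enlarging $M$, we arrive at

$$K(G,F_e)\le K(G,F_a)-T\big\{(1-\lambda)K^*(F_a)-(1+\lambda)K^*(G)-M\delta^2\big\}.\tag{12}$$

The discrepancy enters (12) only through its square. This is the gain from Lemma 4, and it leads to the following bound on the final estimate.

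THEOREM 5. *Assume* N1 *and fix $\eta>0$. Start* (1) *at step $a$ from any $F_a$, with inputs $x_{a+1},\dots,x_n\in\mathcal W$. Suppose these steps split into consecutive blocks $I_1,\dots,I_N$ whose total weights $T_k$ lie in $[n^{-\eta},3n^{-\eta}]$. Put*

$$\tau_k=\sum_{j\ge k}T_j,\qquad\Delta^2=\max_k\frac1{\tau_k}\sum_{j\ge k}T_j\,\delta(I_j)^2.$$

*Then, for every distribution $G$ on $\Theta$,*

$$K(p,p_n)\lesssim K(p,p_G)+\frac{K(G,F_a)}{\tau_1}+\Delta^2.$$

PROOF. Let $F^{(k)}$ be the estimate at the start of $I_k$, and put

$$B_k=\tau_k^{-1}\sum_{j\ge k}T_jK^*(F^{(j)}).$$

Summing (12) over all blocks gives

$$(1-\lambda)B_1\le(1+\lambda)K^*(G)+K(G,F_a)/\tau_1+M\Delta^2.$$

Following [17], we also sum (12) over $I_k,\dots,I_N$ with $G=F^{(k)}$. This gives $K^*(F^{(k)})\ge(1-2\lambda)B_k-M\Delta^2$. Substituting in the identity $\tau_{k+1}B_{k+1}=\tau_kB_k-T_kK^*(F^{(k)})$, we obtain

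$$B_{k+1}\le B_k+\frac{T_k}{\tau_{k+1}}(2\lambda B_k+M\Delta^2).$$

Now $\sum_{k<N}T_k/\tau_{k+1}\le3(1+L)$ and $\lambda=1/L$. Hence $K^*(F^{(N)})=B_N\lesssim B_1+\Delta^2$.

Finally, apply (11) to the last block, for which $\delta(I_N)\le\Delta$. It gives

$$h(F_n,F^{(N)})\le\omega\lesssim h(F^{(N)})+\Delta.$$

By (7), $K^*(F_n)\lesssim h(F_n)^2+n^{-2}$. Since $\Delta\ge n^{-1}$, the theorem follows. $\square$

Blocks of the required size exist whenever every weight is at most $n^{-\eta}$ and the total weight is at least $n^{-\eta}$. Close each block as soon as its weight reaches $n^{-\eta}$, and attach any remainder to the last one.

We will need a comparison distribution even when $F$ is singular. Divide $\Theta$ into $n$ equal cells, and let $G_n$ spread the $F$-mass of each cell uniformly over that cell. Joint convexity of $K$ and condition N2 give

$$K^*(G_n)\le2b^2/n^2,\qquad K(G_n,F_0)\le CL.\tag{13}$$

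**4. Two good orderings.**

4.1. *A fixed pattern of ranks.* Let $\alpha=(\sqrt5-1)/2$, and let $u_i$ be the fractional part of $i\alpha$.

GOLDEN ORDER. Take $x_i$ to be the order statistic whose rank in the sample equals the rank of $u_i$ among $u_1,\dots,u_n$.

Both $\alpha$ and $2\alpha$ have bounded partial quotients. The classical discrepancy bound for such rotations [7, Chapter 2, Theorem 3.4] implies that

$$\sup_{0\le t\le1}\big|\#\{i\in I:u_i\le t\}-|I|t\big|\le CL$$

for every arithmetic progression $I\subset\{1,\dots,n\}$ of difference one or two.

For each $y$ there is a $t$ such that $x_i\le y$ exactly when $u_i\le t$. Taking $I=\{1,\dots,n\}$ shows that $|t-P_n(y)|\le CL/n$. On $\Omega_n$, every such progression therefore satisfies

$$\sup_y\big|\#\{i\in I:x_i\le y\}-|I|P(y)\big|\le CL+|I|\sqrt{L/n}.\tag{14}$$

For a block with nonincreasing weights, summation by parts yields

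$$D(I)\le CL\max_{i\in I}w_i+T(I)\sqrt{L/n}.\tag{15}$$

The same bound holds for weights that alternate between two values, by treating odd and even indices separately.

THEOREM 6. *Assume* N1–N2, *let $w_i=(i+1)^{-\gamma}$ with $0<\gamma<1$, and use the golden order. For every $\varepsilon>0$ there is an $n_0$, not depending on $F$, such that for $n\ge n_0$,*

$$K(p,p_n)\le n^{-\min(2\gamma,\,1-\gamma)+\varepsilon}\qquad\text{on }\Omega_n.$$

*In particular, this bound holds almost surely for all large $n$.*

PROOF. Fix $0<\eta<\gamma$ and put $a=\lceil n^{\eta/\gamma}\rceil$. Since $F_a\ge\prod_{i\le a}(1-w_i)F_0$, (13) gives $K(G_n,F_a)\le C(L+a)$.

The later weights are at most $n^{-\eta}$, so the later steps can be split into blocks as in Theorem 5, with $\tau_1\ge cn^{1-\gamma}$. The weights within a block differ by at most a factor of two, since any range over which $i+1$ doubles has total weight bounded away from zero. By (15),

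$$T_k\delta(I_k)^2\lesssim\sum_{i\in I_k}w_i(n^{2\eta}w_i^2+n^{-1}).$$

Consider the ratio $\sum_{i=m}^nw_i^3/\sum_{i=m}^nw_i$. It is at most $Cn^{-2\gamma}$ if $m\ge n/2$, and at most $C(n^{1-3\gamma}+L)/n^{1-\gamma}$ otherwise. Hence

$$\Delta^2\lesssim n^{2\eta}(n^{-2\gamma}+n^{\gamma-1}).$$

Theorem 5 with $G=G_n$ now gives $K(p,p_n)\lesssim n^{2\eta/\gamma-\min(2\gamma,1-\gamma)}$. Choose $\eta<\gamma\varepsilon/2$. $\square$

The choice $\gamma=1/3$ gives $n^{-2/3+o(1)}$ at the cost of one sort and one pass. These weights are not square summable, so they lie outside the theory of [13, 18].

4.2. *A data-driven order.* To first order, step $i$ lowers $K(F,F_{i-1})$, when this is finite, by $w_ir_{F_{i-1}}(x_i)$. If the inputs follow $p$, this gain averages to $w_i\int r^2p_{i-1}$, which is quadratic in the residual $r$. If the inputs with larger residuals can be given larger weights, the gain becomes linear in $r$. Alternating weights let the ordering do this.

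To rank the residuals we use the Hermite series estimate

$$\hat p(x)=\varphi(x)\sum_{j=0}^J\frac{H_j(x)}{j!}\cdot\frac1n\sum_{i=1}^nH_j(X_i).$$

It is generally not a mixture density, and need not be nonnegative. The Appendix shows that on $\Omega_n$,

$$\sup_G\ \sup_{\mathcal W}\frac{|\hat p-p|}{p_G}\lesssim n^{-1/2}.\tag{16}$$

GUIDED ORDER. Fix $0<\eta<1/5$, and put $v=n^{-1/2}$ and $m=2\lceil n^\eta\rceil$. Let $w_i=2v$ for odd $i$ and $w_i=v$ for even $i$. Start from the golden order. For $a=0,m,2m,\dots$, do the following.

1. Compute $\hat r=\hat p/p_a-1$.
2. If $\sup_{\mathcal W}|\hat r|\le n^{2\eta}v$ or $a\ge n/2$, process all the remaining observations in their present positions and stop.
3. Otherwise, among the next $m$ observations, put the $m/2$ with the largest values of $\hat r$ in the odd positions and the others in the even positions. Keep the relative order within each half, and process these $m$ observations.

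Every observation is used exactly once, with a weight between $n^{-1/2}$ and $2n^{-1/2}$. The result depends only on the order statistics.

THEOREM 7. *Assume* N1–N2, *and use the guided order with its alternating weights. There is an $n_0$, not depending on $F$, such that for $n\ge n_0$,*

$$K(p,p_n)\le n^{-1+5\eta}\qquad\text{on }\Omega_n.$$

*In particular, this bound holds almost surely for all large $n$.*

PROOF. Work on $\Omega_n$, and consider a block rearranged in step 3. Write $r=r_{F_a}$ and $h=h(F_a)$. By (16), $\sup_{\mathcal W}|\hat r-r|\lesssim v$. The test in step 2 has failed, so (7) gives

$$h\ge n^{2\eta}v/M,\qquad\sup_{\mathcal W}(|r|+|r'|+|\hat r|)\le Mh.\tag{17}$$

On $\mathcal W$, Lemma 4 and (13) give $p_{G_n}/p=1+O(M/n)$. Throughout the block, (5) gives $p_a/p_{i-1}=1+O(Mmv)$. Expanding the logarithm of the multiplier in (1), we find

$$K(G_n,F_{a+m})-K(G_n,F_a)\le-\sum w_ir(x_i)+M(mv)^2,\tag{18}$$

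where sums run over the block.

Let $t$ be a median of the values $\hat r(x_i)$, so that $|t|\le Mh$. The sum of $\hat r(x_i)$ over odd positions, minus its sum over even positions, equals $\sum|\hat r(x_i)-t|$. Consequently,

$$\sum w_ir(x_i)\ge\frac{3v}2\sum r(x_i)+\frac v2\sum|r(x_i)-t|-Mmv^2.$$

The two sums on the right do not depend on the order within the block. By (14), the block has unweighted discrepancy $\lesssim1$. Koksma's inequality and (17) thus let us replace each sum by $m$ times the corresponding integral against $p$ over $\mathcal W$, with error at most $Mh$.

The first integral is at least $-n^{-4}$, because $\int rp=\int r^2p_a\ge0$. For the second, note that $p-(1+t)p_a$ has integral $-t$, and hence

$$\|p-p_a\|_1\le2\|p-(1+t)p_a\|_1.$$

Since $p_a/p\le M$ on $\mathcal W$, it follows that

$$\int_{\mathcal W}|r-t|\,p\ge M^{-1}\big(\tfrac12\|p-p_a\|_1-n^{-3}\big).$$

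Moreover,

$$h^2\le\int r^2p_a\le Mh\,\|p-p_a\|_1+n^{-4}.$$

In view of the lower bound on $h$ in (17), the second integral is therefore at least $h/M$.

The right side of (18) is now at most

$$-vmh/M+Mvh+M(mv)^2.$$

The first term dominates, because $m\asymp n^\eta$ and $h\ge n^{2\eta}v/M$. Each rearranged block thus lowers $K(G_n,F_a)$ by at least $mn^{-1+2\eta}/M$. If every block starting at some $a<n/2$ were rearranged, the total decrease would be at least $n^{2\eta}/(2M)$. This is impossible, since the divergence is nonnegative and starts below $CL$ by (13).

The test in step 2 is therefore passed at some $a<n/2$. At that point, (7) and (16) give $K^*(F_a)\lesssim n^{-1+4\eta}$. The remaining observations still occupy their golden positions, so (15) lets us apply Theorem 5 with $\Delta\lesssim n^\eta v$. Taking $G=F_a$ gives $K(p,p_n)\lesssim n^{-1+4\eta}$. $\square$

REMARK 8. By (2) and $\Pr(\Omega_n^c)\le3n^{-2}$, the rates in Theorems 6 and 7 also hold for $\sup_F\mathbb EK(p,p_n)$. No estimator has worst-case risk of smaller order than $n^{-1}$, even when $F$ is restricted to point masses. The limiting exponent in Theorem 7, as $\eta\to0$, is thus optimal. In both theorems, $F_n\to F$ weakly almost surely, by [18, Theorem 3].

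**5. Discussion.** Averaging is only one way to make Newton's estimate a function of the order statistics. Any ordering determined by the sample does the same, and the choice matters greatly. With weights $1/(i+1)$, sorting erases the information about $F$, and other rearrangements can produce any limit. With larger weights, an evenly spread ordering doubles the best exponent obtained in [13], and a guided ordering with alternating weights nearly triples it.

The results have definite limits. Apart from Proposition 3, they concern the univariate normal kernel. The spurious Poisson peak in [18] resembles Theorem 1(a), but is not covered by it. Theorems 1 and 2 are proved only for $w_i=1/(i+1)$, a case excluded from Theorem 6. The rates refer to the mixture density, and we have not shown that the exponent in Theorem 6 is sharp. The factors hidden in $n^{o(1)}$ are large, and we make no claim about finite-sample performance.

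In Theorem 7 the pilot estimate is already accurate at a nearly parametric rate on $\mathcal W$. The theorem shows that one pass of the unmodified update (1) can match that accuracy while producing a mixing distribution equivalent to $F_0$. Its proof needs neighboring weights to differ. Whether some ordering achieves the same rate with the monotone weights $(i+1)^{-1/2}$ remains open.
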